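# MEAN SPEED OF HALF-QUADRATIC REGULARIZATION FOR INJECTIVE OPERATORS: LOGARITHMIC VERSUS LINEAR DEPENDENCE ON THE STIFFNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual rate bounds for half-quadratic iterations deteriorate as a power of the stiffness $\kappa$, which measures the largest weight the regularization can produce. We assume that the observation operator is injective, take the worst starting point, and average over data in a ball of radius $R$. For every half-quadratic potential with bounded weights and unimodal derivative, convex or not, the multiplicative form then makes at most $C\log(eR/\delta)\log(e\min\{\kappa,R/\delta\})$ steps longer than $\delta\le R$. The constant depends only on the observation and difference operators, though it can be very large in high dimension. If the derivative is also locally Lipschitz and $\mu$ is the linear convergence factor, the mean of $1/(1-\mu)$ is $O(\log\kappa)$ for the multiplicative form and $O(\kappa)$ for the additive form. Huber functions attain both orders.

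## 1. INTRODUCTION

An image $x\in\mathbb R^p$ is commonly recovered from data $y\in\mathbb R^q$ by minimizing

$$J(x)=\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx),\qquad\beta>0.\tag{1}$$

The rows $g_i^T\ne0$ form a matrix $G$ and usually take differences between pixels. Convex choices of $\phi$ include the Huber function and $\sqrt{\alpha+t^2}$. Nonconvex choices include

$$(\alpha+t^2)^{a/2}\ \ (0<a<1),\qquad\log(\alpha+t^2),\qquad\frac{t^2}{\alpha+t^2},\qquad\min\{t^2,\alpha\}.\tag{2}$$

Sharp edges call for a small $\alpha>0$, and the *stiffness* $\kappa=1+\beta\phi''(0)$ is then typically large.

Half-quadratic (HQ) regularization replaces (1) by a sequence of quadratic problems. The multiplicative form is due to Geman and Reynolds [2], and the additive form to Geman and Yang [3]. Nikolova and Ng [1, Theorems 1 and 2] treat convex, twice differentiable potentials, with $A^TA$ invertible or $\phi''>0$. Their conclusion for both forms is that

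$$\|x^{(k+1)}-\hat x\|\le\mu\,\|x^{(k)}-\hat x\|\quad\text{for all large }k,\quad\text{with some }\mu<1.\tag{3}$$

Local factors were studied further in [4, 5], and global estimates for particular convex potentials appear in [6, 7, 8]. The resulting iteration bounds grow as a power of $\kappa$. Global rates free of the smoothing parameter were obtained in [9, 10], under null-space-type conditions and with a parameter that decreases during the iterations. For nonconvex potentials, convergence follows from the Kurdyka–Łojasiewicz inequality [11], and nondegeneracy for generic data is known [12, 13]. These last results do not say how the speed depends on $\phi$ and $\beta$.

Our aim is to determine this dependence when $A^TA$ is invertible. We average over the data, in the spirit of smoothed analysis [14, 15]. For potentials with unimodal derivative, which include all those above, we prove the following.

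- The mean number of multiplicative steps longer than a small $\delta$ is $O(\log(1/\delta)\log(e\min\{\kappa,1/\delta\}))$, uniformly in $\phi$, $\beta$ and the starting point (Theorem 1). In particular it is $O(\log^2(1/\delta))$, however stiff the problem is.
- If $\phi'$ is locally Lipschitz, the factor in (3) can be chosen, for almost every $y$, so that $1/(1-\mu)$ has mean $O(\log\kappa)$ (Corollary 1). For the additive form the mean is $O(\kappa)$ (Theorem 2).
- Both orders are attained for every injective $A$ and every $G$ (Theorem 3).

To our knowledge, such potential-independent bounds are new. Unlike the bounds in [4]–[8], they are averages over $y$. Section 6 shows that neither the averaging nor the injectivity can be dropped.

## 2. BASIC FACTS ABOUT THE TWO FORMS

Except in Section 6.2, $A^TA$ is invertible. The letters $c,C$ denote positive constants that depend only on $A$ and $G$.

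We write $\langle f\rangle_R$ for the mean of $f(y)$ over $\|y\|\le R$, understood as an upper integral if $f$ is not measurable. Since $A^T$ is onto, every Borel $f\ge0$ satisfies

$$c\int_Yf(b)\,db\le\langle f(2A^Ty)\rangle_1\le C\int_{\mathbb R^p}f(b)\,db,\qquad Y=\{2A^Ty:\|y\|\le\tfrac12\}.\tag{4}$$

### 2.1. Multiplicative form

We call $\phi$ *admissible* if

$$\phi(t)=\phi(0)+\int_0^ts\,w(s)\,ds,$$

where $w:\mathbb R\to[0,\infty)$ is even, nonincreasing on $[0,\infty)$ and continuous at $0$. This is the usual requirement that $\phi(\sqrt{\cdot})$ be concave and nondecreasing, with finite slope at $0$. We put $\phi'(t)=tw(t)$, also where $w$ jumps, and $\kappa=1+\beta w(0)$.

We call $\phi'$ *unimodal* if each set $\{t>0:\phi'(t)>s\}$ is an interval, possibly empty. This holds for every convex admissible potential and for those in (2).

Set

$$H(x)=2A^TA+\beta\sum_iw(g_i^Tx)\,g_ig_i^T,\qquad F(x)=H(x)x,\qquad d(x)=F(x)-2A^Ty.$$

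If $\phi$ is differentiable, then $d=\nabla J$. One multiplicative iteration maps $x=x^{(k)}$ to $x^{(k+1)}=x^+$, where

$$x^+=2H(x)^{-1}A^Ty=x-H(x)^{-1}d(x).\tag{5}$$

Concavity gives $\phi(s)\le\phi(t)+\frac12w(t)(s^2-t^2)$. With $E(x)=d(x)^TH(x)^{-1}d(x)$, it follows that

$$J(z)\le J(x)-\tfrac12E(x)+\tfrac12(z-x^+)^TH(x)(z-x^+)\qquad\text{for all }z.\tag{6}$$

Monotonicity of $w$ also gives

$$\phi'(t)-\phi'(s)\le\int_s^tw\qquad(0\le s\le t).\tag{7}$$

### 2.2. Additive form

This form needs a constant $a$ such that $at^2/2-\phi(t)$ is convex. In [1] it is normalized to $1$. By (7) and the behavior at $0$, the smallest such constant is $a=w(0)$, and we use it. Eliminating the auxiliary variable gives

$$x^+=x-H_0^{-1}d(x),\qquad H_0=2A^TA+\beta w(0)G^TG.\tag{8}$$

Since $H_0\succeq H(x)$, inequality (6) holds for (8) with $H_0$ in place of $H(x)$ throughout.

### 2.3. The convergence factor

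Let $\phi'$ be locally Lipschitz, so that $w$ is continuous. Call $x$ *regular* if all the $\phi''(g_i^Tx)$ exist and

$$B(x)=2A^TA+\beta\sum_i\phi''(g_i^Tx)\,g_ig_i^T$$

is invertible. At a regular critical point $\hat x$, let $\hat H$ be $H(\hat x)$ or $H_0$, according to the form, and let $M=I-\hat H^{-1}B(\hat x)$.

We use the area formula [19]: if $F:\mathbb R^p\to\mathbb R^p$ is locally Lipschitz and $f\ge0$ is measurable, then $\int f\,|\det DF|\,dx=\int\sum_{F(x)=b}f(x)\,db$. The next lemma combines classical arguments of Sard and of Perron [20], and no novelty is claimed for it.

**Lemma 1.** *Let $\phi$ be admissible with $\phi'$ locally Lipschitz. For either form:*

*(a) For almost every $y$, the critical points of $J$ are regular and finite in number, and every sequence of iterates converges to one of them.*

*(b) If the iterates converge to a regular critical point $\hat x$ without reaching it, then for some eigenvalue $\lambda\in[0,1)$ of $M$,*
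$$x^{(k+1)}-\hat x=\lambda(x^{(k)}-\hat x)+o(\|x^{(k)}-\hat x\|).$$
*We call $\lambda$ the factor of the sequence. A sequence that reaches its limit has factor $0$.*

*(c) If $\hat x$ is a regular critical point with $B(\hat x)\succ0$, some sequence converges to it with a factor $\lambda$ such that*
$$\frac1{1-\lambda}=\max_{v\ne0}\frac{v^T\hat Hv}{v^TB(\hat x)v}.\tag{9}$$

*Proof.* (a) By the area formula, $F$ maps the nonregular points to a null set. By (4), all solutions of $F(x)=2A^Ty$ are therefore regular, hence isolated, for almost every $y$. They form a compact set because $x^TF(x)\ge2\|Ax\|^2$, so they are finite in number. By (6), the iterates are bounded, and the steps and gradients tend to $0$. Their cluster set is thus connected and consists of critical points, so it is a single point.

(b) The errors $v_k=x^{(k)}-\hat x$ satisfy $v_{k+1}=Mv_k+o(\|v_k\|)$. The matrix $M$ is self-adjoint for the inner product of $\hat H$. Its distinct eigenvalues $\lambda_1>\lambda_2>\cdots$ differ from $1$, and they are nonnegative because $\phi''\le w$.

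Let $u_k^j$ be the $\hat H$-norm of the component of $v_k$ in the $j$th eigenspace. Put $U_k=\max_ju_k^j$, and let $j_k$ be the first index attaining the maximum. We have $u_{k+1}^j=\lambda_ju_k^j+o(U_k)$. Hence $j_{k+1}\le j_k$ whenever $x^{(k)}$ lies in a sufficiently small fixed neighborhood of $\hat x$. So $j_k$ is eventually some constant $j$, and $U_{k+1}/U_k\to\lambda_j$. Convergence forces $\lambda_j<1$.

If $\lambda_j=0$, we are done. Otherwise, for $l\ne j$, the number $\rho=\limsup_k u_k^l/U_k\in[0,1]$ satisfies $\rho=(\lambda_l/\lambda_j)\rho$. Thus $\rho=0$, which proves (b).

(c) Here $\lambda_1<1$, and (9) holds for $\lambda=\lambda_1$. We may suppose $\lambda_1>0$. Small $\hat H$-balls around $\hat x$ are invariant and attracted to $\hat x$. Start in one of them with $v_0\neq0$ in the first eigenspace. Then $j_k=1$ and $v_k\ne0$ for all $k$. ⋄

For $y$ as in (a), let $\mu_{\rm m}(y)$ and $\mu_{\rm a}(y)$ be the largest factors of the multiplicative and additive forms over all starting points. Both are less than $1$, and (3) holds with any larger $\mu$.

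## 3. CONVERGENCE RATE OF THE MULTIPLICATIVE FORM

For the iteration (5), define

$$N(y,\delta)=\sup_{x^{(0)}\in\mathbb R^p}\#\{k\ge0:\|x^{(k+1)}-x^{(k)}\|>\delta\}.$$

The stopping test $\|x^{(k+1)}-x^{(k)}\|\le\delta$ is met within $N(y,\delta)+1$ iterations. Here is the main result.

**Theorem 1.** *Let $A^TA$ be invertible. There is a constant $C$, depending only on $A$ and $G$, such that for all $\beta>0$, all admissible $\phi$ with unimodal $\phi'$, and all $0<\delta\le R$,*

$$\langle N(\cdot,\delta)\rangle_R\le C\,\ell\,\log\frac{eR}{\delta},\qquad\text{where }\ \ell=\log\Big(e\min\Big\{\kappa,\frac R\delta\Big\}\Big).\tag{10}$$

*Without unimodality, (10) holds with $\ell^{p+2}$ in place of $\ell$.*

The theorem also covers noisy data. Suppose that $y$ has a density at most $D(1+\|y\|)^{-q-1}$, as does any fixed signal plus nondegenerate Gaussian noise. Summing (10) over the radii $2^j$ bounds the expectation of $N$ by $CD\log(e/\delta)\log(e\min\{\kappa,1/\delta\})$ for $\delta\le1$.

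**Corollary 1.** *Let $A^TA$ be invertible, let $\phi$ be admissible with unimodal $\phi'$, and let $0<\delta\le R$.*

*(a) If $\phi'$ is locally Lipschitz, then $\langle(1-\mu_{\rm m})^{-1}\rangle_R\le C\log(e\kappa)$. Hence, for $0<\theta<1$, (3) holds from every starting point with*
$$\mu=1-\frac{c\,\theta}{\log(e\kappa)},$$
*except on a fraction at most $\theta$ of the ball. The exceptional set may depend on $\phi$ and $\beta$.*

*(b) The number of iterates with $\|d(x^{(k)})\|>\delta$, maximized over $x^{(0)}$, has mean at most $C\log(e\kappa)\log(e\kappa R/\delta)$.*

*(c) If $\phi$ is convex, the bound in (b) also holds for the first index from which all sequences stay within $\delta$ of the minimizer.*

Replace $\phi$ by $\beta R^{-2}\phi(R\,\cdot)$, $\beta$ by $1$, and $(x,y,\delta)$ by $(x,y,\delta)/R$. This preserves both iterations, the stiffness and the hypotheses. In the proofs of Sections 3–5 we therefore take $\beta=R=1$ and $\|y\|\le1$.

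The proof has two parts. We first show that very steep parts of $\phi$ are visited only briefly. We then show that, for a potential of bounded slope, slow progress can occur only at a small set of values of $J$.

### 3.1. Steep parts of the potential

The following is a version of the weight-independent bound for weighted least squares (see Stewart [17]).

**Lemma 2.** *There is $\chi\ge1$, depending only on $A$ and $G$, such that for all $x$ and $i$ the update (5) satisfies*
$$x^+\in K:=\{z:\|z\|_\infty\le\chi,\ \|Gz\|_\infty\le\chi\},\qquad w(g_i^Tx)\,|g_i^Tx^+|\le\chi.$$

*Proof.* The point $x^+$ minimizes $\|Az-y\|^2+\frac12\sum_iw(g_i^Tx)(g_i^Tz)^2$. Comparison with $z=0$ gives $\|Ax^+-y\|\le1$, and so bounds $x^+$.

For each of the finitely many patterns in $\{-,0,+\}^r$ taken by vectors $Gv$, fix one such $v$, scaled so that the nonzero entries of $Gv$ have modulus at least $1$. Put $\sigma_i=w(g_i^Tx)g_i^Tx^+$, so that $G^T\sigma=2A^T(y-Ax^+)$. For the $v$ attached to the pattern of $Gx^+$,
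$$\sum_i|\sigma_i|\le\sigma^TGv\le2\|Av\|.\qquad\diamond$$

Write $t_i^k=g_i^Tx^{(k)}$. Call an index $k\ge1$ *overloaded at $i$* if $\phi'(|t_i^k|)>2\chi$.

**Lemma 3.** *Along the indices overloaded at $i$, the numbers $|t_i^k|$ lie in $(2\chi/\kappa,\chi]$, and each is less than half the preceding one. If $\phi'$ is unimodal, these indices are consecutive.*

*Proof.* The range follows from $w\le\kappa$ and Lemma 2. If $\phi'(a)>2\chi$ and $|t_i^j|\le a$, Lemma 2 gives $|t_i^{j+1}|\le\chi/w(a)<a/2$. By induction,

$$\phi'(a)>2\chi\ \text{ and }\ |t_i^j|\le a\quad\Longrightarrow\quad|t_i^l|<a/2\ \text{ for all }l>j.\tag{11}$$

This proves the halving.

Now let $k<j<l$, with $k$ and $l$ overloaded at $i$. By (11), $|t_i^j|<|t_i^k|$. Also $|t_i^j|>|t_i^l|$, since otherwise (11) with $a=|t_i^l|$ gives a contradiction. Under unimodality, $j$ is therefore overloaded at $i$. ⋄

### 3.2. Values of $J$ at which progress is slow

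Put $\bar w(t)=\min\{\kappa,2\chi/|t|\}$. The next proposition estimates near-critical values, following an idea of Yomdin [16]. Criticality is measured here in the variable metric $H(x)$, and the covering is adapted to that metric and to $\phi$.

**Proposition 1.** *Let $\phi$ be admissible with $w\le\bar w$. Let $0<h\le1$ and $\ell,V\ge1$. For closed intervals $I\subset[h,2\chi]$, put*
$$\nu(I)=\operatorname{Var}(\phi';I)+\frac1\ell\int_I\bar w,$$
*and assume $\nu([h,2\chi])\le V$. Then there is a Borel function $n$ with $\langle n\rangle_1\le CV^p$ such that, for $\|y\|\le1$, the set*
$$\{J(x):x\in K,\ E(x)\le h/\ell\}$$
*is covered by $n(y)$ intervals of length $Ch$.*

*Proof.* Call the points $x$ in this definition *slow*. Note that $|\phi'|\le2\chi$. For any interval $I$, put $\omega(I)=h/|I|$.

*Step 1: a partition of the line.* We use adaptive bisection, as in Birman and Solomyak [18]. Start from the blocks $[2^jh,2^{j+1}h]$ with $j\ge0$ and $2^jh\le\chi$. Bisect any interval $I$ with $\nu(I)>\omega(I)$, and repeat. The process stops because $\nu\le V$.

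Let $\mathcal I$ consist of the final intervals, their mirror images, and the *central* interval $[-h,h]$. These intervals have disjoint interiors and cover $[-\chi,\chi]$. We claim that

$$\sum_{I\in\mathcal I}\omega(I)\le CV,\qquad\operatorname{osc}(\phi';I)\le8\chi\,\omega(I)\quad(I\in\mathcal I),\tag{12}$$

$$\sqrt{h\bar w(t)/\ell}\le\min\{\sqrt2\,\omega(I),\sqrt{2\chi}\}\qquad(t\in I\in\mathcal I,\ I\text{ not central}).\tag{13}$$

Consider the sum in (12) over the intervals in $[h,2\chi]$. Undivided blocks contribute at most $2$. The other final intervals contribute at most $4\sum_P\omega(P)$, where $P$ runs over the intervals that were bisected. Every such $P$ contains a minimal one, and the minimal ones have disjoint interiors. A minimal $P$ and its ancestors have total weight at most $2\omega(P)<2\nu(P)$. Since $\nu$ is additive, $\sum_P\omega(P)\le2V$. Mirror images double the total, and the central interval adds $\frac12$.

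The oscillation bound follows from $\nu(I)\le\omega(I)$ for noncentral intervals, and from $|\phi'|\le2\chi$ for the central one.

On a block, $\bar w$ varies by a factor at most $2$. Hence $|I|\bar w(t)/(2\ell)\le\omega(I)$, which is the first bound in (13). The second follows from $|t|\ge h$.

*Step 2: cells.* Append the coordinate vectors of $\mathbb R^p$ to the $g_i$, as $g_{r+1},\dots,g_{r+p}$. For $i\le r$, use the family $\mathcal I$. For $i>r$, cover $[-\chi,\chi]$ by consecutive intervals of length $\sqrt h$. These have $\omega=\sqrt h$ and total weight at most $2\chi+1$.

A *cell* is a choice of one interval $I_i$ from each family such that
$$Q=\{x:g_i^Tx\in I_i,\ 1\le i\le r+p\}$$
is nonempty. The cells cover $K$ and do not depend on $y$. With $\omega_i=\omega(I_i)$, define
$$|v|_Q=\sum_{i=1}^{r+p}\omega_i|g_i^Tv|,\qquad Z_Q=\{b:|b^Tv|\le|v|_Q\text{ for all }v\}.$$
Note that $\sqrt h\,\|v\|\le|v|_Q$. For $x,x'\in Q$, we have $\|x-x'\|_\infty\le\sqrt h$, and with (12) this gives

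$$|x-x'|_Q\le(r+p)h,\qquad F(x)-F(x')\in CZ_Q.\tag{14}$$

*Step 3: cells containing a slow point.* Let $x\in Q$ be slow. We show that $d(x)\in CZ_Q$.

Let $S$ be the set of $i\le r$ for which $I_i$ is central. Given $v$, let $v'$ be its orthogonal projection on $\bigcap_{i\in S}\ker g_i^T$, and let $v''=v-v'$. There are finitely many possible sets $S$, and $\omega_i=\frac12$ on $S$. Hence
$$\|v''\|\le C\sum_{i\in S}|g_i^Tv|\le C|v|_Q.$$
Since $\|d\|\le C$ on $K$, we get $|d(x)^Tv''|\le C|v|_Q$. For the other component, the Cauchy–Schwarz inequality gives
$$|d(x)^Tv'|\le\sqrt{h/\ell}\,\sqrt{v'^TH(x)v'}\le C\sqrt h\,\|v\|+\sum_{i\le r,\ i\notin S}\sqrt{h\bar w(g_i^Tx)/\ell}\;\big(|g_i^Tv|+|g_i^Tv''|\big).$$
Apply the first bound in (13) to the terms in $v$, and the second to the terms in $v''$. The result is at most $C|v|_Q$, as required.

By (14), $d(x')\in C_1Z_Q$ for all $x'\in Q$, with $C_1=C_1(A,G)$. Integrating $d$ along segments of $Q$ and using (14) again shows that $J$ oscillates by at most $Ch$ on $Q$.

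Fix a point $x_Q$ in each cell. The required covering then holds with the Borel function
$$n(y)=\#\{Q:2A^Ty\in F(x_Q)+C_1Z_Q\}.$$
By (4), $\langle n\rangle_1\le C\sum_Q\operatorname{vol}Z_Q$.

*Step 4: summing the volumes.* Given a cell, scan the vectors $g_i$ in order of increasing $|I_i|$, breaking ties by index. Keep each vector that is independent of those already kept. This produces a basis, with index set $\mathcal B$.

A discarded $g_j$ is a combination of basis vectors with $|I_i|\le|I_j|$, that is, with $\omega_i\ge\omega_j$. The coefficients come from a finite list determined by $G$. Thus $|v|_Q\le C\sum_{i\in\mathcal B}\omega_i|g_i^Tv|$. By duality,
$$Z_Q\subset C\sum_{i\in\mathcal B}[-\omega_i,\omega_i]\,g_i,\qquad\text{so}\qquad\operatorname{vol}Z_Q\le C\prod_{i\in\mathcal B}\omega_i.$$

At most $C$ cells produce a given $\mathcal B$ and given intervals $(I_i)_{i\in\mathcal B}$. To see this, take $j\notin\mathcal B$, and let $m_j$ be the largest $|I_i|$ among the basis vectors that occur in the expansion of $g_j$. The given intervals confine $g_j^Tx$ to a fixed interval of length $Cm_j$. The interval $I_j$ must meet it and must have length at least $m_j$. This leaves at most $C$ choices for $I_j$.

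Summing over $\mathcal B$ and the intervals, and using (12), we obtain
$$\sum_Q\operatorname{vol}Z_Q\le C\sum_{\mathcal B}\prod_{i\in\mathcal B}\sum_{I_i}\omega(I_i)\le CV^p.\qquad\diamond$$

### 3.3. Proof of Theorem 1

*Step 1: truncation.* Let $\tilde\phi$ be the admissible potential with $\tilde\phi(0)=0$ and weight
$$\tilde w(t)=\min\{w(t),2\chi/|t|\}\le\bar w(t).$$
Thus $\tilde\phi'=\min\{\phi',2\chi\}$ on $[0,\infty)$. Tildes mark the objects built from $\tilde\phi$. The sequence $x^{(k)}$ is still generated by $\phi$, and we put $\tilde E_k=\tilde E(x^{(k)})$.

For $k\ge1$, let $O_k$ be the set of $i$ at which $k$ is overloaded, and let $\varepsilon_k=\sum_{i\in O_k}|t_i^k|$. Put $\tilde H=\tilde H(x^{(k)})$ and $u=x^{(k+1)}-2\tilde H^{-1}A^Ty$. Then
$$\tilde Hu=-\sum_{i\in O_k}\big(w(t_i^k)-\tilde w(t_i^k)\big)\,t_i^{k+1}g_i.$$
By Lemma 2, each coefficient has modulus at most $\chi$. Since $\tilde w(t_i^k)=2\chi/|t_i^k|$ for $i\in O_k$,
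$$u^T\tilde Hu\le\chi\sum_{i\in O_k}|g_i^Tu|\le\chi\sqrt{\varepsilon_k/(2\chi)}\,\sqrt{u^T\tilde Hu}.$$
So $u^T\tilde Hu\le\chi\varepsilon_k/2$. From (6) for $\tilde\phi$, and from $\tilde H\succeq2A^TA$, we get

$$\tilde J(x^{(k+1)})\le\tilde J(x^{(k)})-\tfrac12\tilde E_k+\tfrac\chi4\varepsilon_k,\qquad\|x^{(k+1)}-x^{(k)}\|^2\le C_2(\tilde E_k+\varepsilon_k),\tag{15}$$

where $C_2=C_2(A,G)\ge1$.

*Step 2: runs.* Let $\tau=\delta^2/(4r\chi C_2)$. Call $k\ge1$ *bad* if $|t_i^k|>\tau$ for some $i\in O_k$, and *good* otherwise. By Lemma 3, there are at most $C\ell$ bad indices, and
$$\sum_{k\text{ good}}\varepsilon_k\le2r\tau.$$
The good indices form at most $C\ell$ maximal runs of consecutive integers. If $\phi'$ is unimodal, the bad indices caused by a given $i$ are consecutive, so there are at most $r+1$ runs.

Call a good index $k$ *long* if $\|x^{(k+1)}-x^{(k)}\|>\delta$. By (15), a long index satisfies
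$$\tilde E_k\ge\frac{\delta^2}{2C_2}=2r\chi\tau.$$
Summing the first inequality in (15) now gives

$$\tilde J(x^{(l)})\le\tilde J(x^{(k)})-\tfrac14\tilde E_k\qquad(k\text{ long},\ l>k\text{ in the same run}).\tag{16}$$

*Step 3: counting.* Let $\mathcal H$ be the set of numbers $h=2^{-j}$, $j\ge0$, with $h\ge\delta^2/(2C_2)$. It has at most $C\log(e/\delta)$ elements. For $h\in\mathcal H$,
$$\int_h^{2\chi}\bar w\le2\chi\min\{\log(e\kappa),\log(2\chi/h)\}\le C\ell.$$
If $\phi'$ is unimodal, the variation of $\tilde\phi'$ on $[0,\infty)$ is at most $4\chi$. In general, (7) bounds its variation on $[h,2\chi]$ by $2\chi+2\int_h^{2\chi}\bar w$. So Proposition 1 applies to $\tilde\phi$, with $V=C$ in the unimodal case and $V=C\ell$ in general. Let $n_h$ be the function it provides.

Fix a run. Its iterates lie in $K$, where $0\le\tilde J\le C$. By (16), it contains at most $C\ell$ long indices with $\tilde E_k>1/\ell$.

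Every other long index satisfies $h/(2\ell)<\tilde E_k\le h/\ell$ for some $h\in\mathcal H$. For a given $h$, the corresponding values $\tilde J(x^{(k)})$ lie in $n_h(y)$ intervals of length $Ch$. By (16), they are at least $h/(8\ell)$ apart. There are therefore at most $C\ell\,n_h(y)$ of them.

Add the bad indices and $k=0$. In the unimodal case we obtain
$$N(y,\delta)\le C\ell\Big(1+\sum_{h\in\mathcal H}n_h(y)\Big),$$
because the $n_h$ do not depend on $x^{(0)}$. In general, the number of runs contributes one more factor $\ell$. Taking means, with $\langle n_h\rangle_1\le CV^p$, proves both statements. ⋄

### 3.4. Proof of Corollary 1

(a) A sequence with factor $\lambda\in(0,1)$ satisfies $\|x^{(k+1)}-x^{(k)}\|^{1/k}\to\lambda$. As $\delta\to0$, its number of steps longer than $\delta$ is asymptotic to $\log(1/\delta)/\log(1/\lambda)$. Since $(1-\lambda)^{-1}\le1+1/\log(1/\lambda)$,
$$\frac1{1-\mu_{\rm m}(y)}\le1+\liminf_{j\to\infty}\frac{N(y,e^{-j})}{j}.$$
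Apply Fatou's lemma to the Borel majorants of $N$ found above. The last assertion follows from Markov's inequality.

(b) By (5), $\|d(x^{(k)})\|\le C\kappa\|x^{(k+1)}-x^{(k)}\|$. Apply Theorem 1 with tolerance $c\delta/\kappa$.

(c) The cost $J$ is strongly convex, with a modulus depending only on $A$, and it decreases along the iterates. Hence, for $l\ge k$,
$$c\|x^{(l)}-\hat x\|^2\le J(x^{(k)})-J(\hat x)\le C\|d(x^{(k)})\|^2.$$
Now use (b) with tolerance $c\delta$. ⋄

## 4. CONVERGENCE RATE OF THE ADDITIVE FORM

The logarithmic dependence does not carry over to the additive form.

**Theorem 2.** *Let $A^TA$ be invertible, and let $\phi$ be admissible with $\phi'$ locally Lipschitz. With constants $c,C$ depending only on $A$ and $G$:*

*(a) If $\phi'$ is unimodal, then $\langle(1-\mu_{\rm a})^{-1}\rangle_R\le C\kappa$.*

*(b) If $\beta\sup|\phi'|\le cR$, then $(1-\mu_{\rm a}(y))^{-1}\ge c\kappa$ on at least half of the ball $\|y\|\le R$.*

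*Proof.* (a) Since $\|H_0\|\le C\kappa$, Lemma 1 gives, for almost every $y$,
$$\frac1{1-\mu_{\rm a}(y)}\le1+C\kappa\sum_{F(x)=2A^Ty}\|B(x)^{-1}\|.$$
Critical points are fixed points of (5). By Lemma 2, they lie in
$$\Omega=\{x\in K:|\phi'(g_i^Tx)|\le\chi,\ 1\le i\le r\}.$$
By (4) and the area formula, the mean of the sum is at most $C\int_\Omega\|\operatorname{adj}B(x)\|\,dx$.

By the Cauchy–Binet formula, each minor of $B(x)$ is a fixed linear combination of products $\prod_{i\in S}\phi''(g_i^Tx)$ with $(g_i)_{i\in S}$ linearly independent. To integrate the modulus of such a product, complete the forms $g_i^Tx$, $i\in S$, to a system of coordinates. Each factor then contributes at most
$$\int_{\{|t|\le\chi,\ |\phi'(t)|\le\chi\}}|\phi''(t)|\,dt\le\operatorname{Var}(\tilde\phi';\mathbb R)\le8\chi,$$
and the remaining coordinates are bounded. This proves (a).

(b) Let $x_y=(A^TA)^{-1}A^Ty$. The linear forms $y\mapsto g_i^Tx_y$ are nonzero. So there is $a=a(A,G)>0$ such that they all exceed $2a$ in modulus on at least half of the ball. Take such a $y$, outside the null set of Lemma 1.

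A global minimizer $\hat x$ satisfies $2A^TA(\hat x-x_y)=-\sum_i\phi'(g_i^T\hat x)g_i$. If $c$ is small, it follows that $|g_i^T\hat x|\ge a$, and hence $w(g_i^T\hat x)\le c/a$, for all $i$. Therefore $0\prec B(\hat x)\preceq H(\hat x)\preceq CI$. On the other hand,
$$g_1^TH_0g_1\ge2\|Ag_1\|^2+(\kappa-1)\|g_1\|^4\ge c\kappa.$$
Apply (9) with $v=g_1$. ⋄

## 5. MULTIPLICATIVE VERSUS ADDITIVE FORM

The two upper bounds are attained by the same convex potentials, whatever the operators are.

**Theorem 3.** *Let $A^TA$ be invertible. There is $\gamma=\gamma(A,G)>0$ such that, for all $R>0$ and $\kappa>1$, the Huber function given by $\beta\phi'(t)=\min\{(\kappa-1)t,\gamma R\}$ for $t\ge0$ satisfies*
$$c\log(e\kappa)\le\Big\langle\frac1{1-\mu_{\rm m}}\Big\rangle_R\le C\log(e\kappa),\qquad c\kappa\le\Big\langle\frac1{1-\mu_{\rm a}}\Big\rangle_R\le C\kappa.$$

*Proof.* For small $\gamma$, Corollary 1 and Theorem 2 give all the bounds except the first. The mean is always at least $1$, so we may take $\kappa$ large.

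If $\|x\|\le\gamma$, then $\|F(x)\|\le C\gamma$. Fix $\gamma$ so small that this implies $F(x)\in Y$.

Choose a closed $(p-1)$-dimensional ball $D\subset\ker g_1^T$, within $\gamma/2$ of the origin, on which $g_i^Tx\ne0$ for every $g_i$ not parallel to $g_1$. If $p=1$, take $D=\{0\}$. For a small $s_1>0$, all the points
$$x=x'+sg_1,\qquad x'\in D,\quad0<s\le s_1,$$
satisfy $\|x\|\le\gamma$ and $|g_i^Tx|\ge cs$ for every $i$.

If also $s\ge C/\kappa$, every $g_i^Tx$ lies strictly inside an affine part of $\phi$. Then $B(x)=2A^TA$, whereas $g_1^TH(x)g_1\ge\gamma\|g_1\|^2/s$. By (9), $(1-\mu_{\rm m}(y))^{-1}\ge c/s$ when $2A^Ty=F(x)$.

The map $F$ is injective by strict convexity, and its Jacobian at these points is $\det(2A^TA)$. By (4),
$$\Big\langle\frac1{1-\mu_{\rm m}}\Big\rangle_1\ge c\int_{C/\kappa}^{s_1}\frac{ds}s.$$
For large $\kappa$, this is at least a constant times $\log(e\kappa)$. ⋄

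This comparison counts iterations only. As noted in [1], an additive iteration is cheaper, because its matrix is fixed.

## 6. THREE EXAMPLES

### 6.1. Sharpness, and the need to average

Take $p=q=r=1$, $A=G=1$, $\beta=2$ and $\phi'(t)=\min\{t/\alpha,1\}$ for $t\ge0$. Then $\kappa=1+2/\alpha$, and (5) reads $x^+=yx/(1+x)$ for $x\ge\alpha$.

Let $y=1+s$ with $\alpha\le s\le1$, and start from $x^{(0)}=2s$. By induction,
$$x^{(k)}=\frac{s}{1-y^{-k}/2},\qquad\text{so}\qquad x^{(k)}-x^{(k+1)}>\frac{s^2}2y^{-k-1}\ge\frac{s^2}4e^{-sk}.$$
Put $s_0=\max\{\alpha,2\delta^{1/4}\}$ and suppose $s_0<1$. For $s_0\le s\le1$ we get $N(y,\delta)\ge\log(1/\delta)/(2s)$. Hence
$$\langle N(\cdot,\delta)\rangle_2\ge\tfrac18\log(1/\delta)\log(1/s_0).$$
This matches (10) for all small $\alpha$ and $\delta$, whatever their relative size.

For the single value $y=1+\alpha$, the factor is $\lambda=1/(1+\alpha)$, so $(1-\lambda)^{-1}>\kappa/2$. Thus no bound logarithmic in $\kappa$ holds for all data.

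### 6.2. The need for injectivity

Take three pixels, $Ax=(x_1,x_3)$, first differences for $G$, $\beta=1$ and $\phi(t)=\sqrt{\alpha+t^2}$. Then $\kappa=1+\alpha^{-1/2}$.

The minimizer satisfies $|\hat x_j-y_j|\le\frac12$ at the two observed pixels, and its two differences have a common value $t$. If $y_3-y_1\ge3$, then $t\ge1$.

The proofs of Lemma 1(b) and (c) need only $\hat H\succ0$, so they still apply. With $v=(0,1,0)$, (9) gives a multiplicative sequence for which
$$\frac1{1-\lambda}\ge\frac{w(t)}{\phi''(t)}=\frac{\alpha+t^2}\alpha\ge(\kappa-1)^2.$$
This holds on a half-plane of data. So the alternative hypothesis $\phi''>0$ of [1] cannot replace injectivity in our results.

### 6.3. Dependence on the dimension

Let $n\ge7$, $p=q=n+1$, $G=I$, $\beta=1$ and $a=(2^{-1},\dots,2^{-n})^T$. Choose $A$ with
$$2A^TA=\begin{pmatrix}1&-a^T\\-a&I\end{pmatrix}.$$
Since $\|a\|^2<1/3$, this matrix is well conditioned uniformly in $n$.

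Put $s=20\cdot2^{-n}$ and $\gamma=1-\|a\|^2-s$. On $[0,9]$, let $\phi'$ interpolate linearly the points
$$(0,0),\quad(1,12),\quad(2,12-\gamma),\quad(3,10),\quad(8,10),\quad(9,0),$$
and let it vanish beyond $9$. Then $\phi$ is admissible, $\phi'$ is unimodal, and $\kappa=13$.

Let $2A^Ty=(b_0,b)\in[3,4]\times[14,15]^n$. For $\xi\in\{0,1\}^n$ and $1<z<2$, the point $(z,\ b+za-10\xi)$ is critical exactly when
$$sz=(b_0+a^Tb-12-\gamma)-10a^T\xi.$$
The bracket lies in $[4,7]$, and $10a^T\xi$ runs through a grid of mesh $s/2$ in $[0,10)$. So a solution exists.

At that point $B\succ0$, since its Schur complement is $s$. For $v=(1,a)$ we have $v^TBv=s$ and $v^THv\ge2/3$. By (9), $(1-\mu_{\rm m})^{-1}\ge2^n/30$ almost everywhere on a cube of side $1$. For nonconvex potentials and the worst starting point, noise of fixed amplitude therefore does not prevent exponential growth with the dimension.

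## 7. CONCLUDING REMARKS

For an injective operator and an admissible potential with unimodal derivative, the mean number of long multiplicative steps depends at most logarithmically on the stiffness. It also has a bound that involves neither the potential nor the regularization parameter. When $\phi'$ is locally Lipschitz, the worst mean of $1/(1-\mu)$ at stiffness $\kappa$ has exact order $\log\kappa$ for the multiplicative form and $\kappa$ for the additive form.

The constants given by the proofs grow at least exponentially with the dimension. The results thus describe the dependence on $\phi$, $\beta$ and $\delta$ for a given problem, and do not predict iteration counts for large images. For nonconvex potentials, the limit is a critical point and need not be a minimizer. Isotropic penalties, in which $\phi$ acts on the norm of several differences, are not covered.

## 8. REFERENCES

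[1] M. Nikolova and M. Ng, "Comparison of the main forms of half-quadratic regularization," in *Proc. IEEE ICIP*, 2002, vol. 1, pp. 349–352.

[2] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, pp. 367–383, 1992.

[3] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Process.*, vol. 4, pp. 932–946, 1995.

[4] M. Nikolova and M. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, pp. 937–966, 2005.

[5] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Process.*, vol. 15, pp. 1130–1142, 2006.

[6] T. F. Chan and P. Mulet, "On the convergence of the lagged diffusivity fixed point method in total variation image restoration," *SIAM J. Numer. Anal.*, vol. 36, pp. 354–367, 1999.

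[7] A. Beck, "On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes," *SIAM J. Optim.*, vol. 25, pp. 185–209, 2015.

[8] L. Diening, M. Fornasier, R. Tomasi, and M. Wank, "A relaxed Kačanov iteration for the $p$-Poisson problem," *Numer. Math.*, vol. 145, pp. 1–34, 2020.

[9] C. Kümmerle, C. Mayrink Verdun, and D. Stöger, "Iteratively reweighted least squares for basis pursuit with global linear convergence rate," in *Proc. NeurIPS*, 2021, arXiv:2012.12250.

[10] L. Peng, C. Kümmerle, and R. Vidal, "Global linear and local superlinear convergence of IRLS for non-smooth robust regression," in *Proc. NeurIPS*, 2022, arXiv:2208.11846.

[11] M. Robini, F. Yang, and Y. Zhu, "Inexact half-quadratic optimization for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 11, pp. 1078–1133, 2018.

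[12] S. Durand and M. Nikolova, "Stability of the minimizers of least squares with a non-convex regularization. Part I: Local behavior," *Appl. Math. Optim.*, vol. 53, pp. 185–208, 2006.

[13] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, pp. 513–534, 2016.

[14] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, pp. 385–463, 2004.

[15] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282, 2026.

[16] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, pp. 495–515, 1983.

[17] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, pp. 189–193, 1989.

[18] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sbornik*, vol. 2, pp. 295–317, 1967.

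[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, Section 3.3.

[20] O. Perron, "Über Stabilität und asymptotisches Verhalten der Lösungen eines Systems endlicher Differenzengleichungen," *J. Reine Angew. Math.*, vol. 161, pp. 41–64, 1929.
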